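\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}{Notation}[section]

\newcommand{\ee}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}

\title{The Distance Bias of Rotary Positional Embedding\\ at Logarithmic Head Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the head dimension $D$ must be for Rotary Positional Embedding (RoPE) to favor nearby tokens over all distant tokens in a window of length $L$. Wang et al.\ proved such a bias by an argument that requires $D$ to be almost linear in $L$. We show that when $L$ is at most a fixed power of the base, $D=O(\log L)$ suffices for almost every integer base, and that this order is optimal. For every large base and any window length, $D=\exp(O((\log L)^{2/3}))$ suffices. In both cases we determine the bias uniformly over the window, which raises the constant in the bias gap from $1/4$ to the optimal $3/4-o(1)$. A logarithmic bound for all large bases would settle an open problem on Salem numbers.
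\end{abstract}

\section{Introduction}

Rotary Positional Embedding (RoPE) \cite{su} encodes position by rotating the coordinate pairs of queries and keys. The rotation frequencies form a geometric progression, fixed by a base $b$ and the head dimension $D$.

Wang, Shen, Munos, Zhan and Tian \cite{tapa} showed that these rotations create a preference for nearby tokens which survives averaging over content. Their main theorem compares a distance below $b^{1/4}/8$ with a distance $\Lambda>b$, and gives a constant gap between the mean scores once $D$ is large in terms of $b$ and $\Lambda$.

Their proof treats the sum over frequencies as a Riemann sum. Neighboring phases must therefore be close, and the argument needs $D>\Lambda^{63/64}$. In language models, $D$ is far smaller than the context length. Neighboring phases can then differ by thousands of full turns, and an accidental alignment could make some distant position score as highly as a near one. Later analyses describe the score at a \emph{random} distance \cite{du,wu,zr}, which does not exclude such alignments.

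We exclude them at all distances in the window at once, with the optimal order of $D$. For a window $2b\le L\le b^\kappa$ with $\kappa$ fixed, and for almost every integer base, the gap holds as soon as $D\ge C\log L$ (Theorems \ref{typical} and \ref{gap}). For every base it can fail when $D\le\frac15\log_2L$ (Theorem \ref{lower}). We also give a subpolynomial bound on $D$ that holds for all large bases and windows of any length (Theorem \ref{every}).

The main idea is to use the base as a second variable of summation. If many bases each had a bad distance, their phases could be added to form a random vector that is almost uniformly spread, however the bad distances were chosen. A large sieve inequality shows that such a vector cannot remain aligned with the frequencies.

\section{Uniform Estimates for Rotary Positional Embedding}

\subsection{Background}

\begin{notation}
Let $D=2N$ be the head dimension and $b\ge2$ the base, which is $1/\theta_0$ in \cite{tapa}. The frequencies are $\omega_d=b^{-d/N}$ for $0\le d<N$. We write $\ee(x)=e^{2\pi ix}$, $x_+=\max(x,0)$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$. Put
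\[
\Phi(t)=\frac1N\sum_{d=0}^{N-1}\ee(t\omega_d).
\]
\end{notation}

For a query $q$ at position $m$ and a key $k$ at position $n$, let $A_d=q_{2d}k_{2d}+q_{2d+1}k_{2d+1}$ and $B_d=q_{2d}k_{2d+1}-q_{2d+1}k_{2d}$. The \emph{intrinsic distance bias} of \cite{tapa} is the normalized mean score
\begin{equation}\label{beta}
\begin{split}
\beta^{m,n}&=\frac1N\sum_{d=0}^{N-1}\Big(\E A_d\cos2\pi(m-n)\omega_d+\E B_d\sin2\pi(m-n)\omega_d\Big)\\
&=\mu_{m,n}\operatorname{Re}\Phi(m-n)+\nu_{m,n}\operatorname{Im}\Phi(m-n).
\end{split}
\end{equation}
Here $\mu_{m,n}$ is the cosine-weighted average of the $\E A_d$, and $\nu_{m,n}$ is the sine-weighted average of the $\E B_d$. We use them only through identity \eqref{beta}.

Theorem 2.3 of \cite{tapa} assumes that, for constants $0<c_0<C_0$,
\begin{equation}\label{hyp}
\mu_{m,n}>c_0,\qquad |\mu_{m,n}|,\ |\nu_{m,n}|,\ |\mu_{m',n'}|,\ |\nu_{m',n'}|<C_0 .
\end{equation}
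For large $b$, $1<|m-n|<b^{1/4}/8$ and $\Lambda=|m'-n'|>b$, it concludes that
\begin{equation}\label{old}
\beta^{m,n}-\beta^{m',n'}>c_0/4
\end{equation}
for all $D>D(b,\Lambda)$. The proof needs $4C_0(2\alpha+4\pi\Lambda b^{-\alpha}/D)<c_0/8$ for some $\alpha>0$. This forces $\alpha<1/64$, and hence $D>\Lambda^{63/64}$.

\subsection{Distance Bias at Small Head Dimension}

At distance $t$, a frequency with $t\omega_d\ll1$ has barely rotated, while those with $t\omega_d\gg1$ should cancel. We measure the worst deviation from this picture.

\begin{definition}\label{def}
The \emph{profile error} over a window of length $L$ is
\[
\Err_D(b,L)=\sup_{1\le t\le L}\ \max_{M\le N}\ \frac1N\bigg|\sum_{d=0}^{M-1}\Big(\ee(t\omega_d)-\mathbf 1[t\omega_d\le1]\Big)\bigg|,
\]
where $t$ ranges over real numbers.
\end{definition}

The first estimate follows from classical bounds for exponential sums.

\begin{theorem}[Every Base]\label{every}
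For each $\epsilon>0$ there is $C$ such that $\Err_D(b,L)\le\epsilon$ whenever $C\le b\le L$ and $D\ge\exp\big(C(\log L)^{2/3}\big)$.
\end{theorem}

Those bounds give no cancellation in a sum of only $O(\log L)$ terms. Our main result reaches that length.

\begin{theorem}[Almost Every Base]\label{typical}
For each $\kappa\ge1$ and $\epsilon>0$ there are $C,\delta>0$ and a set $\Omega\subset[2,\infty)$ with the following properties.
\begin{enumerate}
\item For every $x\ge2$, the set $\Omega\cap[2,x]$ is covered by at most $Cx^{1-\delta}$ intervals of length one. In particular it contains $O(x^{1-\delta})$ integers.
\item For every base $b\notin\Omega$ and every even $D\ge C\log b$, we have $\Err_D(b,b^\kappa)\le\epsilon$.
\end{enumerate}
\end{theorem}

The set $\Omega$ does not depend on the dimension, the positions, or the distribution of queries and keys. The two estimates sharpen \eqref{old} as follows.

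\begin{theorem}[Bias Gap]\label{gap}
For all positions with $1\le|m-n|\le L$,
\begin{equation}\label{profile}
\bigg|\beta^{m,n}-\mu_{m,n}\Big(1-\frac{\log|m-n|}{\log b}\Big)_+\bigg|\le\big(|\mu_{m,n}|+|\nu_{m,n}|\big)\Big(\Err_D(b,L)+\frac2D\Big).
\end{equation}
Moreover, given $c_0,C_0,\eta>0$ and $\kappa>1$, there are a constant $C$ and a set $\Omega$ as in Theorem \ref{typical} for which the following holds. Suppose that either
\begin{enumerate}
\item[(i)] $b\notin\Omega$, $L\le b^\kappa$ and $D\ge C\log L$, or
\item[(ii)] $b\ge C$ and $D\ge\exp\big(C(\log L)^{2/3}\big)$.
\end{enumerate}
Then for all positions satisfying \eqref{hyp}, $1\le|m-n|\le b^{1/4}$ and $b<|m'-n'|\le L$,
\[
\beta^{m,n}-\beta^{m',n'}>(3/4-\eta)\,c_0 .
\]
\end{theorem}

\paragraph{The constant $3/4$.}
Take $q=k$ to be a fixed vector with equal entries, so that $A_d=\mu$ and $B_d=0$ for all $d$. If $|m-n|$ has order $b^{1/4}$, then by \eqref{profile} the gap tends to $3\mu/4$ as $b$ and $D$ grow and the profile error tends to zero. Since $\mu$ may be arbitrarily close to $c_0$, the constant is optimal.

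\paragraph{Coefficients that vary with frequency.}
The averages $\mu_{m,n}$ and $\nu_{m,n}$ have oscillating denominators, so \eqref{hyp} can be hard to verify. The partial sums in Definition \ref{def} allow us to avoid them. Let $t=m-n\in[1,L]$ and $w_d=\E(A_d-iB_d)$. Summation by parts gives
\[
\bigg|\beta^{m,n}-\frac1N\sum_{d:\,t\omega_d\le1}\E A_d\bigg|\le\Err_D(b,L)\Big(|w_{N-1}|+\sum_{d=0}^{N-2}|w_{d+1}-w_d|\Big).
\]
Thus for mean coefficients of bounded size and variation, the bias comes from the frequencies that have made at most one turn.

Appendices \ref{app:every}, \ref{app:typical} and \ref{app:gap} contain the proofs of Theorems \ref{every}, \ref{typical} and \ref{gap}.

\section{Limits of the Estimates}

No choice of base allows a dimension of smaller order than $\log L$.

\begin{theorem}[Logarithmic Dimension Is Necessary]\label{lower}
Let $b\ge2$, $L\ge2b$ and $D\le\frac15\log_2L$. There is an integer $\Lambda\in(b,L]$ such that $\cos2\pi\Lambda\omega_d>0.9$ for every $d$.
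\end{theorem}

Take the fixed vectors above with $c_0<\mu<\min(C_0,2c_0)$, and let $m'-n'=\Lambda$. Then \eqref{hyp} holds, but the gap is at most $\mu/10<c_0/4$. Hence, for $b\notin\Omega$ and $2b\le L\le b^\kappa$, the dimension from which \eqref{old} is guaranteed throughout the window is $\Theta(\log L)$.

Removing $\Omega$ meets a known obstacle. A \emph{Salem number} is a real algebraic integer $r>1$ whose other conjugates lie in the closed unit disc, with at least one on the circle. It is a long-standing open case of Lehmer's problem whether these numbers are bounded away from $1$ \cite{salem,nguyen}.

\begin{theorem}\label{salemthm}
Suppose that $\Err_D(b,b^2)\le1/2$ for all sufficiently large integers $b$ and all even $D\ge C\log b$. Then every Salem number is at least $e^{2/C}$.
\end{theorem}

\paragraph{Remark.}
We do not determine the optimal dimension for a prescribed base, or for windows longer than every power of the base. There the bounds are those of Theorems \ref{every} and \ref{lower}. Our constants are also large: the results identify an order of growth and do not certify a particular configuration such as $D=128$.

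Theorems \ref{lower} and \ref{salemthm} are proved in Appendices \ref{app:lower} and \ref{app:salem}.

\section{Related Work}

\paragraph{Long-range behavior of RoPE.}
Su et al.\ \cite{su} bounded the score by partial sums of the rotations and illustrated their decay numerically. Men et al.\ \cite{men} computed how large the base must be for the cosine sum to stay nonnegative. Barbero et al.\ \cite{barbero} showed that scores need not decay for general queries and keys. The closest work is \cite{tapa}, from which we take the definition of the bias and hypothesis \eqref{hyp}. The logarithmic shape in \eqref{profile} is that of the limiting integral estimated there. Our contribution is its validity at small $D$.

\paragraph{Scores at a random distance.}
Du et al.\ \cite{du} analyze failures of RoPE through a Gaussian approximation of the score. Wu, Du and Peng \cite{wu} control the mean and variance of its high-frequency part over a finite window, for arbitrary coefficients. Zilberman and Rosset \cite{zr} study its limiting distribution as the window grows at fixed base and dimension. These results do not give a bound that is uniform in the distance.

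\paragraph{Exponential sums and projections.}
Theorem \ref{every} applies estimates of van der Corput and Vinogradov. Uniform statements about $\xi r^j$ modulo one, for typical $r$ and bounded $\xi$, go back to Erd\H{o}s and Kahane \cite{erdos,kahane}. Their argument keeps a positive proportion of the terms away from the integers, whereas we need almost complete cancellation with $\xi$ as large as $b^{\kappa-1}$.

The proof of Theorem \ref{typical} follows the pattern of Vinogradov's bilinear method and uses nested intervals as in his mean value theorem \cite{titchmarsh,ik}. It also borrows diminishing ranges from Waring's problem \cite{vaughan}, the double large sieve of Bombieri and Iwaniec \cite{bi}, regular subsets from Bourgain \cite{bourgain}, and the freezing of a radial variable from Pramanik and Seeger \cite{ps}. The underlying geometry is that of restricted projections along a curve \cite{ggw,jo}, although no projection theorem is used. Theorem \ref{salemthm} rests on a classical construction found in \cite{salem}.

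\begin{thebibliography}{99}\small
\bibitem{barbero} F.~Barbero, A.~Vitvitskyi, C.~Perivolaropoulos, R.~Pascanu, P.~Veli\v{c}kovi\'c. Round and round we go! What makes rotary positional encodings useful? \emph{ICLR}, 2025.
\bibitem{bi} E.~Bombieri, H.~Iwaniec. On the order of $\zeta(\frac12+it)$. \emph{Ann. Scuola Norm. Sup. Pisa} 13, 1986.
\bibitem{bourgain} J.~Bourgain. The discretized sum-product and projection theorems. \emph{J. Anal. Math.} 112, 2010.
\bibitem{du} Y.~Du et al. RoPE distinguishes neither positions nor tokens in long contexts, provably. arXiv:2605.15514.
\bibitem{erdos} P.~Erd\H{o}s. On the smoothness properties of a family of Bernoulli convolutions. \emph{Amer. J. Math.} 62, 1940.
\bibitem{ggw} S.~Gan, S.~Guo, H.~Wang. A restricted projection problem for fractal sets in $\R^n$. arXiv:2211.09508.
\bibitem{gk} S.~W.~Graham, G.~Kolesnik. \emph{Van der Corput's Method of Exponential Sums}. Cambridge, 1991.
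\bibitem{ik} H.~Iwaniec, E.~Kowalski. \emph{Analytic Number Theory}. AMS, 2004.
\bibitem{jo} S.~Jeon, C.~Oh. Positive measure for restricted projections along smooth non-degenerate curves. arXiv:2608.21822.
\bibitem{kahane} J.-P.~Kahane. Sur la distribution de certaines s\'eries al\'eatoires. \emph{M\'em. Soc. Math. France} 25, 1971.
\bibitem{mrstt} K.~Matom\"aki, M.~Radziwi{\l}{\l}, X.~Shao, T.~Tao, J.~Ter\"av\"ainen. Singmaster's conjecture in the interior of Pascal's triangle. \emph{Q. J. Math.} 73, 2022. arXiv:2106.03335.
\bibitem{men} X.~Men et al. Base of RoPE bounds context length. arXiv:2405.14591.
\bibitem{nguyen} K.~D.~Nguyen. Algebraic numbers and Fourier analysis: Salem's third problem. arXiv:2604.18875.
\bibitem{ps} M.~Pramanik, A.~Seeger. $L^p$ regularity of averages over curves and bounds for associated maximal operators. \emph{Amer. J. Math.} 129, 2007.
\bibitem{salem} R.~Salem. \emph{Algebraic Numbers and Fourier Analysis}. Heath, 1963.
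\bibitem{stein} E.~M.~Stein. \emph{Harmonic Analysis}. Princeton, 1993.
\bibitem{su} J.~Su et al. RoFormer: Enhanced transformer with rotary position embedding. \emph{Neurocomputing} 568, 2024.
\bibitem{titchmarsh} E.~C.~Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}, 2nd ed. Oxford, 1986.
\bibitem{vaughan} R.~C.~Vaughan. \emph{The Hardy--Littlewood Method}, 2nd ed. Cambridge, 1997.
\bibitem{tapa} Y.~Wang, S.~Shen, R.~Munos, H.~Zhan, Y.~Tian. Positional encoding via token-aware phase attention. arXiv:2509.12635.
\bibitem{wu} Y.~Wu, Y.~Du, H.~Peng. RoPE at the end of its rope? Theory, diagnosis, and mitigation of long-context failures. arXiv:2609.39929.
\bibitem{zr} O.~Zilberman, S.~Rosset. On the long-range decay of RoPE inner products. arXiv:2612.34444.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{every}}\label{app:every}

Theorems \ref{every} and \ref{typical} share a reduction to blocks of comparable frequencies. In both it suffices to prove the bound $14\epsilon$ for $0<\epsilon\le1/10$. Let $B$ be large in terms of $\epsilon$, let $b=e^\ell\in[B,2B]$, and suppose that $H=\lfloor N/\log 2B\rfloor\ge1/\epsilon$. Then
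\begin{equation}\label{H}
\log2B\le N/H\le2\log B,\qquad 1/2\le\ell H/N\le1 .
\end{equation}
For integers $0\le g<\lfloor N/H\rfloor$, define a block and its average by
\[
G_g=\{gH,\dots,gH+H-1\},\qquad F_g(t,\ell)=\frac1H\sum_{d\in G_g}\ee\big(te^{-\ell d/N}\big).
\]
Call $G_g$ \emph{resonant} for $(t,\ell)$ if $te^{-\ell gH/N}\ge B^\epsilon$ and $|F_g(t,\ell)|>\epsilon$.

\begin{lemma}\label{blocks}
If at most $\epsilon N/H$ blocks are resonant for $(t,\ell)$, then for every $M\le N$,
\[
\Big|\sum_{d<M}\big(\ee(t\omega_d)-\mathbf 1[t\omega_d\le1]\big)\Big|\le14\epsilon N .
\]
\end{lemma}

\begin{proof}
The indices $d<M$ with $t\omega_d\ge B^\epsilon$ form an initial segment, made of whole blocks and fewer than $H\le\epsilon N$ further indices. The resonant blocks, the other blocks and the remainder each contribute at most $\epsilon N$. At most $1+N(\epsilon\log B+\log(1/\epsilon))/\ell\le2\epsilon N$ indices satisfy $\epsilon<t\omega_d<B^\epsilon$, and each contributes at most $2$. Each index with $t\omega_d\le\epsilon$ contributes at most $2\pi\epsilon$. Finally $3+4+2\pi<14$.
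\end{proof}

We quote three bounds for $S=\sum_{H\le x<2H}\ee(f(x))$, where $f$ is real and smooth on $[H,2H]$.
\begin{enumerate}
\item[(a)] (Kusmin--Landau \cite[Theorem 2.1]{gk}.) If $f'$ is monotone and $0<\lambda\le|f'|\le1/2$, then $S=O(1/\lambda)$.
\item[(b)] (Van der Corput \cite[Theorems 5.9 and 5.13]{titchmarsh}.) If $j\ge2$ and $0<\lambda\le|f^{(j)}|\le A\lambda$, then
\[
S=O_{j,A}\big(H\lambda^{1/(2^j-2)}+H^{1-2^{2-j}}\lambda^{-1/(2^j-2)}\big).
\]
\item[(c)] (Vinogradov, in the form of \cite[Lemma 4.1]{mrstt}.) Let $F\ge H^4$ and $\alpha\ge1$ satisfy $(\log\alpha)(\log F)^2<10^{-3}(\log H)^3$. If $\alpha^{-j^3}F\le x^j|f^{(j)}(x)|/j!\le\alpha^{j^3}F$ on $[H,2H]$ for all $j\ge1$, then
\[
S=O\big(\alpha H\exp(-2^{-18}(\log H)^3/(\log F)^2)\big).
\]
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{every}]
Take $B=b$. For large $C$, the hypotheses give $\log H\ge\frac C2(\log L)^{2/3}$. We show that no block is resonant for any $t\le L$. Suppose that $F=t\omega_{gH}\in[b^\epsilon,L]$. Then $HF_g(t,\ell)=S$ for $f(x)=Fe^{-\ell(x-H)/N}$, and \eqref{H} gives
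\[
e^{-1}2^{-j}FH^{-j}\le|f^{(j)}(x)|\le FH^{-j}\qquad(H\le x\le2H).
\]
If $F\le H^{1/2}$, then (a) gives $S/H=O(b^{-\epsilon})$. If $H^{j-3/2}\le F\le H^{j-1/2}$ for some $j\in\{2,3,4,5\}$, then (b) gives $S/H=O(H^{-1/60})$. If $F\ge H^{9/2}$, then (c) applies with $\alpha=6$, because $e2^jj!\le6^{j^3}$, and gives $S/H=O(\exp(-2^{-21}C^3))$. Each bound is at most $\epsilon$ when $C$ is large. Lemma \ref{blocks} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{typical}}\label{app:typical}

We keep the blocks of Appendix \ref{app:every}. From here on, $q$ and $k$ denote integers. Define constants depending only on $\kappa$ and $\epsilon$ by
\begin{equation}\label{params}
\begin{gathered}
a=\lceil\kappa\rceil+1,\qquad p=\lceil5(a^2+4)/\epsilon\rceil,\qquad u=\lceil2p/\epsilon\rceil,\qquad J=(a+1)u,\\
s=J^2+1,\qquad q_0=sJ^2,\qquad Q=uq_0 .
\end{gathered}
\end{equation}
Let $W$ be an integer that is large in terms of these, let $B$ be large in terms of $W$, and put
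\[
K=\lceil B^{1/Q}\rceil,\qquad k=\lceil\epsilon W^{-1}\log B\rceil .
\]
Since $(\log W)/W\to0$, we may assume
\begin{equation}\label{W}
e^W\ge1/\epsilon,\qquad(2eW/\epsilon)^k\le K,\qquad\epsilon^{4s^2Qk}\ge B^{-1/2}.
\end{equation}
Implied constants depend only on $\kappa$ and $\epsilon$, and not on $W$, $B$ or $N$. Terms $o(1)$ tend to zero as $B\to\infty$, uniformly in $N$. An interval of \emph{level $q$} has the form $[iK^{-q},(i+1)K^{-q})$ with $i\in\mathbb Z$.

Fix $N$ with $H\ge e^W$. Call $\ell\in[\log B,\log2B]$ \emph{bad} if there is $t\in[1,(2B)^\kappa]$ for which more than $\epsilon N/H$ blocks are resonant. We will prove that
\begin{equation}\label{claim}
\text{fewer than $K^{Q-1}$ intervals of level $Q$ contain a bad point.}
\end{equation}
In Steps 1--4 we assume the opposite and derive a contradiction.

\paragraph{Step 1: a regular set of bad bases.}
Choose one bad point in each of $K^{Q-1}$ intervals of level $Q$. For each chosen $\ell$, fix a witness $t(\ell)$. There are more than $\epsilon\log B$ resonant blocks. By taking every $W$-th one, we find resonant blocks with indices $g_1<\dots<g_k$ and $g_{h+1}-g_h\ge W$.

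Classify the chosen points by three data:
\begin{itemize}
\item the tuple $(g_1,\dots,g_k)$, which takes at most $\binom{\lfloor2\log B\rfloor}{k}\le(2eW/\epsilon)^k\le K$ values;
\item the interval of level $q_0$ containing $\ell$, which takes at most $K^{q_0}$ values;
\item the integer part of $\log t(\ell)/\log(1+K^{-J})$, which takes $O(K^J\log B)$ values.
\end{itemize}
Keep the largest class.

Next process the levels $q=Q-1,\dots,q_0$ in turn. When level $q$ is reached, all occupied intervals of level $q+1$ hold equally many points. Sort the occupied intervals of level $q$ by the range $[2^i,2^{i+1})$ containing their number of occupied children. Keep the class holding the most points, and delete children until each interval in it has exactly $2^i$. This retains at least a fraction $1/(2+2\log_2K)$ of the points. It deletes only whole intervals of level $q+1$, so the finer levels remain regular.

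We obtain a set $U$ with $|U|\ge K^{Q-q_0-J-3}$, since all logarithmic losses together are smaller than $K$. For each $q\ge q_0$, every interval of level $q$ that meets $U$ has the same number $R_q\in[1,K]$ of children meeting $U$. Here $R_q=1$ for $q\ge Q$. Consequently
\begin{equation}\label{regular}
\prod_{q=q_0}^{Q+J-1}\frac K{R_q}=\frac{K^{Q+J-q_0}}{|U|}\le K^{2J+3},\qquad
\Big|\frac{t(\ell)}{t(\ell')}-1\Big|\le K^{-J}\quad(\ell,\ell'\in U).
\end{equation}

\paragraph{Step 2: adding frequencies and adding bases.}
Let $\sigma_i=1$ for $1\le i\le s$ and $\sigma_i=-1$ for $s<i\le2s$. For $h\le k$ and $i\le2s$, draw $x_{h,i}$ independently and uniformly from $\{d/N:d\in G_{g_h}\}$. Define the random function
\[
P(\ell)=\sum_{h=1}^k\sum_{i=1}^{2s}\sigma_ie^{-\ell x_{h,i}} .
\]
For every $\ell\in U$, resonance gives
\begin{equation}\label{res}
\E_P\,\ee\big(t(\ell)P(\ell)\big)=\prod_{h=1}^k|F_{g_h}(t(\ell),\ell)|^{2s}\ge\epsilon^{2sk}.
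\end{equation}

Let $I_q(\ell)$ be the interval of level $q$ containing $\ell$, and let $Z_q(\ell)$ be the average of $\ee(t(\ell')P(\ell'))$ over $\ell'\in U\cap I_q(\ell)$. For fixed $P$ and uniform $\ell\in U$, the sequence $(Z_q)_{q\ge q_0}$ is a martingale bounded by $1$, and $Z_{q_0}$ does not depend on $\ell$. Jensen's inequality gives $\E(|Z_{q+1}|^w\mid I_q)\ge|Z_q|^w$ for $w\ge1$. Applying this from the finest level to the coarsest, we get
\[
\E_\ell\prod_{q=q_0}^{Q-1}|Z_q(\ell)|^{2s}\ge|Z_{q_0}|^{2s(Q-q_0)}\ge|Z_{q_0}|^{2sQ}.
\]
By \eqref{res} and \eqref{W}, we have $\E_P|Z_{q_0}|^{2sQ}\ge|\E_PZ_{q_0}|^{2sQ}\ge B^{-1/2}$. We can therefore fix $\ell_*\in U$ with $\E_P\prod_q|Z_q(\ell_*)|^{2s}\ge B^{-1/2}$.

For $q_0\le q<Q$ and $i\le2s$, draw $\ell_{q,i}$ uniformly from $U\cap I_q(\ell_*)$, independently of each other and of $P$. Expanding the product yields
\begin{equation}\label{large}
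\E\,\ee\Big(\sum_{q,i}\sigma_i\,t(\ell_{q,i})P(\ell_{q,i})\Big)\ge B^{-1/2}.
\end{equation}

\paragraph{Step 3: separating the variables.}
Write $T=t(\ell_*)=K^\tau$, so that $0\le\tau\le aQ$. Define independent random vectors $X,Y\in\R^{J+1}$ by
\[
X_j=\frac1{j!}\sum_{h,i}\sigma_i\,x_{h,i}^j\,e^{-\ell_*x_{h,i}},\qquad
Y_j=\sum_{q,i}\sigma_i\,t(\ell_{q,i})(\ell_*-\ell_{q,i})^j\qquad(0\le j\le J).
\]
They satisfy $|X_j|\le2sk$ and $|Y_j|\le4sQTK^{-q_0j}$. For $\ell\in U$, Taylor's theorem gives
\[
P(\ell)=\sum_{j=0}^JX_j(\ell_*-\ell)^j+O(kK^{-q_0J}).
\]
Since $q_0J=(a+1)Q$, we have $TK^{-q_0J}\le1/B$. The phase in \eqref{large} is thus $X\cdot Y+O(k/B)$, and
\begin{equation}\label{large2}
|\E\,\ee(X\cdot Y)|\ge\tfrac12B^{-1/2}.
\end{equation}

\paragraph{Step 4: the large sieve.}
Put $V=\sum_{j=0}^J(\tau-q_0j)_+$, so that $Y$ ranges over $O(K^V)$ unit cubes. The next two lemmas, proved in Appendices \ref{app:X} and \ref{app:Y}, show that neither vector concentrates. The point is that the loss $K^{(a^2+1)Q}\approx B^{a^2+1}$ in the second is smaller than the gain in the first.

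\begin{lemma}\label{lemX}
For every $c\in\R^{J+1}$, we have $\PP\big(|X_j-c_j|\le K^{q_0j}/T\text{ for all }j\big)\le B^{-a^2-4}$.
\end{lemma}

\begin{lemma}\label{lemY}
For every $c\in\R^{J+1}$, we have $\PP\big(|Y_j-c_j|\le1\text{ for all }j\big)=O\big(K^{-V+(a^2+1)Q}\big)$.
\end{lemma}

We use the double large sieve \cite[Lemma 2.4]{bi} in the following form. Let $X,Y$ be independent, finitely supported random vectors in $\R^{J+1}$ with $|X_j|\le\xi_j$ and $|Y_j|\le\zeta_j$, and let $X',Y'$ be independent copies. Then
\[
|\E\,\ee(X\cdot Y)|^2\le C_J\prod_{j=0}^J(1+\xi_j\zeta_j)\cdot\PP\big(|X_j-X_j'|\le\zeta_j^{-1}\ \forall j\big)\cdot\PP\big(|Y_j-Y_j'|\le\xi_j^{-1}\ \forall j\big).
\]
Take $\xi_j=2sk$ and $\zeta_j=4sQTK^{-q_0j}$. The product over $j$ is at most $B^{o(1)}K^V$. Conditioning on $X'$ and $Y'$ and applying the two lemmas, we obtain
\[
|\E\,\ee(X\cdot Y)|^2\le B^{o(1)}K^V\cdot B^{-a^2-4}\cdot K^{-V+(a^2+1)Q}=B^{-3+o(1)}.
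\]
This contradicts \eqref{large2} and proves \eqref{claim}.

\paragraph{Step 5: the exceptional set.}
Let $C'$ be the constant of Theorem \ref{every}. For each large power of two $B$, put into $\Omega$ every $b\in[B,2B]$ such that $\log b$ is bad for some $N$ with $H\ge e^W$ and $2N\le\exp(C'(\kappa\log2B)^{2/3})$. Also put into $\Omega$ all bases below the first such $B$.

There are $B^{o(1)}$ relevant values of $N$. An interval of level $Q$ corresponds to an interval of bases in $[B,2B]$ of length at most $2BK^{-Q}\le2$. By \eqref{claim}, $\Omega\cap[B,2B]$ is covered by $B^{1-1/Q+o(1)}$ unit intervals. Summing over $B$ gives the first assertion with $\delta=1/(2Q)$.

Now let $b\in[B,2B]\setminus\Omega$ and $D\ge4(e^W+1)\log b$, so that $H\ge e^W$. If $D\le\exp(C'(\kappa\log2B)^{2/3})$, then $\log b$ is not bad, and Lemma \ref{blocks} gives $\Err_D(b,b^\kappa)\le14\epsilon$. Theorem \ref{every} covers all larger $D$. \qed

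\section{Proof of Theorem \ref{gap}}\label{app:gap}

For $t\ge1$, the number of $d<N$ with $t\omega_d\le1$ is $(N-\lceil N\log_bt\rceil)_+$. Hence, for $1\le t\le L$,
\[
\big|\Phi(t)-(1-\log_bt)_+\big|\le\Err_D(b,L)+2/D .
\]
Together with $\Phi(-t)=\overline{\Phi(t)}$ and \eqref{beta}, this proves \eqref{profile}.

Put $\epsilon=\eta c_0/(8C_0)$. For large $C$, we have $2/D\le\epsilon$ and $\Err_D(b,L)\le\epsilon$, by Theorem \ref{typical} in case (i) and Theorem \ref{every} in case (ii). Then \eqref{profile} gives $\beta^{m,n}>\frac34c_0-4C_0\epsilon$ and $|\beta^{m',n'}|\le4C_0\epsilon$. Subtracting proves the claim. \qed

\section{Proof of Lemma \ref{lemX}}\label{app:X}

Both concentration bounds are obtained by applying the following estimate at many successive scales.

\begin{lemma}\label{ball}
Let $n\ge1$ and $s>n^2$, and let $\gamma(v)$ be either $(v,v^2,\dots,v^n)$ or $e^{-v}(1,v,\dots,v^{n-1})$. Let $0<\rho\le1$. Suppose that $v_1,\dots,v_s\in[-1,1]$ are independent, and that each lies in any given interval of length $\rho$ with probability at most $\Delta\rho$. Then every axis-parallel box $\mathcal R\subset\R^n$ with all sides at least $\rho$ satisfies
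\[
\PP\Big(\sum_{i=1}^s\gamma(v_i)\in\mathcal R\Big)\le C(n,s)\,\Delta^s\operatorname{vol}(\mathcal R).
\]
\end{lemma}

\begin{proof}
Add to each $v_i$ an independent uniform variable on $[0,\rho]$. The sum moves by $O_{n,s}(\rho)$, which is absorbed by enlarging $\mathcal R$ by a constant factor. The new variables have densities at most $\Delta\psi$, where $\psi\ge0$ is a fixed smooth compactly supported function equal to $1$ on $[-1,2]$.

The vectors $\gamma'(v),\dots,\gamma^{(n)}(v)$ span $\R^n$ for every $v$. Indeed, for $\xi\ne0$, the function $(\xi\cdot\gamma)'$ is a nonzero polynomial of degree less than $n$, possibly multiplied by $e^{-v}$, so it has no zero of order $n$. Van der Corput's estimate for curves of finite type \cite[Chapter VIII, \S3.2]{stein} therefore gives
\[
\Big|\int\ee(\xi\cdot\gamma(v))\psi(v)\,dv\Big|\le C(n)(1+|\xi|)^{-1/n}.
\]
The $s$-th power of this bound is integrable on $\R^n$. Hence the $s$-fold convolution of the image of $\psi\,dv$ under $\gamma$ has a bounded density, and the lemma follows.
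\end{proof}

\begin{proof}[Proof of Lemma \ref{lemX}]
Fix $h\le k$ and put $z_h=\ell_*g_hH/N\in[0,\log2B]$. For $0\le j<p$, consider
\[
S_{h,j}=\sum_{h',i}\sigma_i(\ell_*x_{h',i}-z_h)^je^{-(\ell_*x_{h',i}-z_h)}
=e^{z_h}\sum_{j'=0}^j\binom j{j'}(-z_h)^{j-j'}\ell_*^{j'}\,j'!\,X_{j'} .
\]
Block $G_{g_h}$ is resonant for $(T,\ell_*)$, so $e^{z_h}/T\le B^{-\epsilon}$. Also $K^{q_0p}=B^{p/u+o(1)}\le B^{\epsilon/2+o(1)}$. On the event in the lemma, $S_{h,j}$ is therefore within $B^{-\epsilon/2+o(1)}\le e^{-W/4}$ of a number determined by $c$, $h$ and $j$.

For $h'>h$, \eqref{H} gives $\ell_*x_{h',i}-z_h\ge(h'-h)W/2$. Since $y^je^{-y}=O(e^{-y/2})$ for $y\ge0$, the terms with $h'>h$ contribute $O(e^{-W/4})$ to $S_{h,j}$ in total.

Put $v_i=\ell_*x_{h,i}-z_h\in[0,1]$. The event in the lemma thus implies an event $\mathcal A_h$ of the following form: the vector
\[
\sum_{i=1}^se^{-v_i}(1,v_i,\dots,v_i^{p-1})
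\]
lies in a cube of side $O(e^{-W/4})$, whose center depends only on $c$, on the $x_{h',i}$ with $h'<h$, and on the $x_{h,i}$ with $i>s$.

Each $v_i$ is uniform on $H$ points with spacing at least $1/(2H)$. For $\rho=e^{-W/4}\ge1/H$, an interval of length $\rho$ has probability at most $(2H\rho+1)/H\le3\rho$. We apply Lemma \ref{ball} with $n=p\le J$. Given all variables with $h'<h$, the event $\mathcal A_h$ has probability $O(e^{-pW/4})$, which is at most $e^{-pW/5}$ because $W$ is large.

Since $\mathcal A_h$ involves no variable with $h'>h$, these conditional bounds multiply. By \eqref{params},
\[
\PP(\mathcal A_1\cap\dots\cap\mathcal A_k)\le e^{-pWk/5}\le B^{-\epsilon p/5}\le B^{-a^2-4}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lemY}}\label{app:Y}

Fix $q_0\le q<Q$. Put $n_q=\lfloor\tau/(q+1)\rfloor\le au\le J$ and $v_i=K^q(\ell_*-\ell_{q,i})\in[-1,1]$. For $1\le j\le n_q$, divide the inequality $|Y_j-c_j|\le1$ by $TK^{-qj}$. After this division:
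\begin{itemize}
\item the right side is $K^{qj-\tau}\le K^{-j}$;
\item the terms of $Y_j$ from levels greater than $q$ total at most $4sQK^{-j}$ in absolute value;
\item by \eqref{regular}, the terms from level $q$ differ from $\sum_i\sigma_iv_i^j$ by at most $2sK^{-J}\le2sK^{-j}$.
\end{itemize}
So the event in the lemma implies an event $\mathcal B_q$ of the following form: the vector $\sum_{i\le s}(v_i,\dots,v_i^{n_q})$ lies in a box with sides $O(K^{-1}),\dots,O(K^{-n_q})$. The center of the box depends only on $c$, on the variables of levels less than $q$, and on the $\ell_{q,i}$ with $i>s$. If $n_q=0$, let $\mathcal B_q$ be the sure event.

By the regularity of $U$, the point $\ell_{q,i}$ lies in any given interval of level $q+J$ with probability at most $(R_q\cdots R_{q+J-1})^{-1}$. Hence Lemma \ref{ball} applies to the $v_i$ with
\[
\rho=K^{-J},\qquad\Delta_q=2\prod_{q'=q}^{q+J-1}\frac K{R_{q'}} .
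\]
Given the variables of levels less than $q$, the event $\mathcal B_q$ has probability $O(\Delta_q^sK^{-(1+2+\dots+n_q)})$. It involves no variable of a greater level, so these bounds multiply. Each factor $K/R_{q'}\ge1$ occurs in at most $J$ of the $\Delta_q$. By \eqref{regular}, the probability in the lemma is therefore
\begin{equation}\label{Gamma}
O\big(K^{sJ(2J+3)-\Gamma}\big),\qquad\text{where }\ \Gamma=\sum_{q=q_0}^{Q-1}\sum_{j=1}^{n_q}j .
\end{equation}

It remains to compare $\Gamma$ with $V$. For $1\le j\le J$, put $m_j=\min(Q,\lfloor\tau/j\rfloor)$. Exactly $(m_j-q_0)_+$ of the levels have $n_q\ge j$, so $\Gamma=\sum_{j=1}^J(jm_j-jq_0)_+$. As $jm_j\le\tau$,
\[
(\tau-jq_0)_+-(jm_j-jq_0)_+\le\tau-jm_j\le(\tau-jQ)_++j .
\]
Sum over $j$ and add the term $j=0$ of $V$. Since $\tau\le aQ$, this gives
\[
V-\Gamma\le\sum_{j\ge0}(\tau-jQ)_++J^2\le a^2Q+J^2 .
\]
Finally $sJ(2J+3)+J^2\le6sJ^2\le Q$ by \eqref{params}. The exponent in \eqref{Gamma} is thus at most $-V+(a^2+1)Q$. \qed

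\section{Proof of Theorem \ref{lower}}\label{app:lower}

Since $\cos(\pi/8)>0.9$, it suffices to arrange $\|\Lambda\omega_d\|\le1/16$ for all $d$. The hypothesis says that $32^{2N}\le L$, so either $L/b\ge32^N$ or $b\ge32^N$.

In the first case, put $b'=\lfloor b\rfloor+1\le2b$. Dirichlet's simultaneous approximation theorem gives an integer $1\le j\le16^N$ with $\|jb'\omega_d\|\le1/16$ for all $d$. Take $\Lambda=jb'$, which lies in $(b,L]$.

In the second case, $r=b^{1/N}\ge32$ and $\omega_d=r^{-d}$. Start from $t_N=3b/2$. For $d=N-1,\dots,0$, let $t_d$ be an integer multiple of $r^d$ nearest to $t_{d+1}$. Then $\Lambda=t_0$ is an integer, and
\[
|\Lambda-t_d|\le\frac12\sum_{i<d}r^i\le\frac{r^d}{62}\qquad(0\le d\le N).
\]
For $d<N$ this gives $\|\Lambda\omega_d\|\le1/62$, and for $d=N$ it gives $b<\Lambda<2b\le L$. \qed

\section{Proof of Theorem \ref{salemthm}}\label{app:salem}

Suppose that $r<e^{2/C}$ is a Salem number. Every real number field is generated by a Pisot number, that is, a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$ \cite[Chapter I]{salem}. Let $\xi>2$ be a high power of such a generator of $\mathbb Q(r)$. For each $j\ge0$, the trace of $\xi r^j$ is an integer, and its images under the other embeddings have total modulus at most $1/32$. Hence $\|\xi r^j\|\le1/32$ for all $j\ge0$.

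For large $N$, take $b=\lceil r^N\rceil$ and $\Lambda=\lceil\xi r^N\rceil$. Then $D=2N\ge C\log b$ and $b<\Lambda\le b^2$, so the hypothesis gives $|\Phi(\Lambda)|\le1/2$.

On the other hand, $r^{-d}(1-r^{-N})\le\omega_d\le r^{-d}$, and so $|\Lambda\omega_d-\xi r^{N-d}|\le\xi r^{-d}$. Thus $\|\Lambda\omega_d\|\le1/16$ for all $d\ge\log_r(32\xi)$. This excludes a number of indices that does not grow with $N$, so $\operatorname{Re}\Phi(\Lambda)>0.9$ for large $N$, a contradiction. \qed

\end{document}
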